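# How Fast Do Sparse Models Agree? Sharp Consensus Bounds for Sparse Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse decentralized federated learning, each node averages its neighbours' models and keeps the $s$ largest entries. We ask whether this step brings the nodes to agreement, and how fast. Although the projection is discontinuous, agreement is reached from every starting point. On networks with spectral gap $\gamma$, the exact worst-case rate is $1-\gamma/(s+1)$, and with at most $m$ nodes the worst-case relaxation time of a fixed symmetric network is $\Theta(\min\{m,s\}/\gamma)$. For lazy symmetric weights, gradient steps of size $g$ cause a worst-case squared consensus error of order $(g/\gamma)^2\min\{m,\ s/\gamma+1/\gamma^2\}$. We also bound the consensus error of the CEPS algorithm, and give a strongly convex instance on which disagreement about the support keeps all of its models near zero. Finally, replacing the projection by soft thresholding gives the rate $1-\gamma/2$ for every $s$.

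## I. Introduction

Decentralized learning relies on one property of averaging: it multiplies the disagreement between nodes by at most $1-\gamma$. Gradient steps of size $g$ therefore cause a disagreement of at most $g/\gamma$. Projection onto a common convex set preserves both facts.

Sha, Zhou, Kong and Li [1] introduced sparse decentralized federated learning (SDFL), in which every local model has at most $s$ nonzero entries. Their algorithm, CEPS, projects onto this nonconvex set after each averaging step. The projection can undo the averaging, since it erases the coordinates that a node has just received. The convergence bound in [1] absorbs this effect into a term $e_\infty$, the supremum of the squared projection errors, which is not estimated. It therefore does not say whether the nodes agree, even when all gradients vanish. We answer that question.

**Table I. Guarantees for projected averaging.**

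| Ref. | Constraint | Conditions | Guarantee |
|---|---|---|---|
| [2] | Convex | Any start | Consensus |
| [4] | Compact manifold | Start near consensus, several gossip steps per projection | Linear rate |
| [8] | Sparse | Local curvature of the loss, $1-\gamma\lesssim 1/(sm^2)$ | Linear rate to statistical error |
| [1] | Sparse | Start at zero | Bound containing $e_\infty$ |
| This paper | Sparse | Any start, any $\gamma$, one gossip step | Exact rate, sharp error |

### A. Prior Arts

*1) Projected consensus:* The convex theory is due to Nedić, Ozdaglar and Parrilo [2]. Local linear rates are known on the Stiefel manifold [3] and on compact submanifolds [4]. The latter analysis uses proximal smoothness, which the sparse set lacks. Zeng and Yin [5] allow nonconvex constraints with positive definite weights. For constant steps they prove stationarity for a penalized problem. Their analysis of decreasing steps assumes bounded subgradients, which excludes the indicator of the sparse set.

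*2) Distributed hard thresholding:* Methods for sparse recovery appear in [6], [7]. Yang, Shi and Zhu [8] recently combined hard thresholding with gradient tracking. In these works the nodes approach each other because the data pull them towards one sparse signal. We assume no such signal. Compressed gossip [9] is a different setting, since its nodes store dense vectors.

*3) Frequent items:* Subtracting the $(s+1)$th largest entry is the merge rule for Misra–Gries summaries [10], [11], whose error is controlled by the tail of the data [12]. Cafaro, Epicoco and Pulimeno [13] merge related summaries by gossip and bound their frequency errors. Our concern is the rate at which the local states become equal.

### B. Our Contribution

- *Exact rate.* Theorem 1 proves global linear convergence with the best possible rate, and allows random neighbour selection. Theorem 2 shows that for large $s$ the relevant network quantity is a hitting time.
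- *Sharp consensus error.* Theorem 3 determines the worst-case error for lazy weights, up to absolute constants, jointly in $m$, $s$ and $\gamma$.
- *Consequences for CEPS.* Theorem 4 bounds its consensus error without $e_\infty$. Example 2 shows that communication can prevent it from learning.
- *A faster rule.* Theorem 5 shows that soft thresholding removes $s$ from the rate.

Several tools have precedents. Elementary symmetric polynomials measure tails in volume sampling [14], and their concavity is due to Marcus and Lopes [15]. The two-step energy in Appendix D follows an idea of Goles and Olivos [16]. Appendix E combines the descent argument of [5] with an error bound, in the manner of Luo and Tseng [17].

### C. Organization

Sections II and III fix the notation and the iterations. Section IV states the theorems, Section V works out two examples, and Section VI lists what remains open. The theorems are proved in the Appendix.

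## II. Preliminaries

### A. Notation

Let $V=\{1,\dots,m\}$ with $m\ge2$, and let $1\le s<n$. A matrix $W\in\mathbb R^{n\times m}$ has columns $w_i$, one per node, and rows $x_r$, one per coordinate. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\odot$ is the entrywise product. For a row $x$ with mean $\bar x$, put $x_\perp=x-\bar x\mathbf 1$, where $\mathbf 1$ is the row of ones. The positive and negative parts of $x$ are $x^+$ and $x^-$. Soft thresholding is $\mathbb S_\theta(t)=\operatorname{sign}(t)(|t|-\theta)^+$, applied entrywise.

Let $\Omega=\{w\in\mathbb R^n:\|w\|_0\le s\}$. The projection $\mathbb P_\Omega$ keeps exactly $s$ entries of largest modulus in each column and discards the others. Ties may be broken arbitrarily.

### B. Sparse DFL

The SDFL problem is
$$\min_W\ \sum_{i\in V}f_i(w_i)\quad\text{s.t.}\quad w_1=\dots=w_m\in\Omega .$$
With $\varpi=\frac1m\sum_iw_i$, define
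$$\Delta(W)^2=\sum_i\|w_i-\varpi\|^2,\qquad \operatorname{tail}(W)^2=\min_{|S|=s}\sum_{r\notin S}\|x_r\|^2 .$$
Both $\Delta$ and $\operatorname{tail}$ are 1-Lipschitz. If the columns of $W$ lie in $\Omega$, its distance to the feasible set is between $\Delta(W)$ and $\sqrt2\,\Delta(W)$, because $\frac1m\sum_{i,j}\|w_i-w_j\|^2=2\Delta(W)^2$.

## III. Sparse Gossip via Thresholding

### A. One Round of CEPS

As in the analysis of [1], communication is synchronous and messages are decoded exactly. The index $k$ counts communication rounds. The start $W^0$ is deterministic and has columns in $\Omega$.

Let $A^k$ be the mixing matrix, $\Psi^k$ the matrix of local gradients at the columns of $W^kA^k$, and $\Xi^k$ the privacy noise. Given $c,\mu>0$, put $Y=W^kA^k-\Psi^k/c$. A round with $k_0$ steps is
$$U^1=\mathbb P_\Omega\Big(Y+\frac{\Xi^k}{c}\Big),\qquad U^{j+1}=\mathbb P_\Omega\Big(\frac{cY+\mu U^j}{c+\mu}\Big),\qquad W^{k+1}=U^{k_0}.\tag{1}$$

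### B. Hard Gossip

If $\Xi^k=0$, then $U^j=U^1$ for all $j$, since mixing $Y$ with $U^1$ only shrinks the discarded entries. In that case, and also when $k_0=1$, the round has the form
$$W^{k+1}=\mathbb P_\Omega(W^kA^k+G^k).\tag{2}$$
We call $G^k$ the *input*, and we call (2) with zero input *hard gossip*.

### C. Soft Gossip

Let $y_i$ be column $i$ of $W^kA^k$, and let $\theta_i^k$ be the $(s+1)$th largest modulus of its entries. *Soft gossip* is
$$w_i^{k+1}=\mathbb S_{\theta_i^k}(y_i).\tag{3}$$
Like the projection, this rule maps into $\Omega$, fixes every point of $\Omega$ and uses no memory.

## IV. Theoretical Analysis

Write $\mathbb E_k$ for expectation given the history before $A^k$ is drawn. Fix $\gamma\in(0,1)$ and put
$$\lambda=1-\gamma,\qquad \rho=1-\frac{\gamma}{s+1}.$$
The following assumption holds throughout.

**Assumption 1.** The matrix $A^k$ is nonnegative, $\mathbf 1A^k=\mathbf 1$, and $\mathbb E_kA^k$ is doubly stochastic. Moreover, $\mathbb E_k\|xA^k\|^2\le\lambda^2\|x\|^2$ whenever $\bar x=0$.

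A fixed symmetric stochastic matrix qualifies if its nontrivial eigenvalues lie in $[-\lambda,\lambda]$. One example is $A_\gamma=\lambda I+\frac\gamma m\mathbf 1^\top\mathbf 1$.

Random neighbour selection also qualifies. Take a $d$-regular graph with normalized Laplacian gap $\nu>0$, and let each node average itself with $t-1\ge1$ uniformly chosen neighbours. Then $\|x\|^2-\mathbb E_k\|xA^k\|^2$ is the sum of the expected variances of $x$ on the selected sets. This sum is at least $\frac{t-1}{dt^2}\sum_i\sum_{j\sim i}(x_i-x_j)^2$, so $\gamma=(t-1)\nu/t^2$ is admissible.

### A. Rate of Agreement

**Theorem 1.** *(a) Hard gossip converges almost surely to a feasible point of SDFL, and*
$$\big(\mathbb E\,\Delta(W^k)^2\big)^{1/2}\le\frac2\gamma\Big(1-\frac\gamma{s+1}\Big)^k\|W^0\| .$$

*(b) Let $A^k\equiv A_\gamma$, and let $H_1,\dots,H_{s+1}$ partition $V$ into equal parts. Suppose $W^0_{ri}=0$ if $r>s+1$ or $i\in H_r$, and $W^0_{ri}\in[\gamma,1]$ otherwise. Then the supports never change, $W^k\to0$, and $\Delta(W^k)\ge\gamma\rho^k\|W^0\|/\sqrt{s+1}$.*

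*Proof.* See Appendix C. ∎

Thus $\rho$ is the exact worst-case rate for every $s$ and $\gamma$. It is attained on a relatively open set of starting points.

For large $s$, the number of nodes limits the slowdown. Given a symmetric stochastic $A$, define
$$\mathcal E(x)=\langle x,x(I-A)\rangle=\tfrac12\sum_{i,j}A_{ij}(x_i-x_j)^2,\qquad \mathcal E(W)=\sum_r\mathcal E(x_r).$$
Let $\omega$ be the minimum of $\mathcal E(x)$ over unit vectors that vanish at some node. A graph is *arc-transitive* if its automorphisms act transitively on ordered adjacent pairs.

**Theorem 2.** *Let $A^k\equiv A$ be symmetric, with $a=\min_iA_{ii}$.*

*(a) For every $s$, hard gossip satisfies*
$$\Delta(W^k)^2\le\frac4\gamma\Big(1-\max\Big\{\frac\gamma m,\,2a\omega\Big\}\Big)^k\Delta(W^0)^2 .$$

*(b) Suppose the graph is connected and arc-transitive, with self-weights $a>1/m$ and equal edge weights. If $s\ge m-1$, then some trajectory has $\Delta(W^k)=(1-\omega)^k\Delta(W^0)>0$. Moreover, $\omega<1/m$.*

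*Proof.* See Appendix D. ∎

Call $1/(1-\text{rate})$ the relaxation time. Since $\omega=\gamma/m$ for $A_\gamma$, its worst value over symmetric networks with at most $m$ nodes is $\Theta(\min\{m,s\}/\gamma)$.

On each graph in (b), the worst relaxation time lies between $1/\omega$ and $1/(a\omega)$. Here $1/\omega$ is the mean time for the random walk to hit a node from its quasi-stationary distribution. With equal weights it has order $m^2$ on rings, $m\log m$ on square tori and $m$ on hypercubes [18].

### B. Consensus Error

Define
$$\Gamma=\min\Big\{m,\ \frac s\gamma+\frac1{\gamma^2}\Big\}.$$

**Theorem 3.** *(a) Let $A^k\equiv A$ be symmetric, with $A\succeq\beta I$ and $\beta>0$. Every trajectory of (2) satisfies*
$$\Big(1+\frac{\gamma}{15\Gamma}\Big)\mathcal E(W^{k+1})\le\mathcal E(W^k)+\frac{\|G^k\|^2}\beta .\tag{4}$$
*In particular, if $\mathbb E\|G^k\|^2\le g^2$ for all $k$, then*
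$$\mathbb E\,\Delta(W^k)^2\le\frac1\gamma\Big(1+\frac\gamma{15\Gamma}\Big)^{-k}\Delta(W^0)^2+\frac{15\,\Gamma}{\beta}\,\frac{g^2}{\gamma^2}.$$

*(b) Let $A=A_\gamma$ and $W^0=0$. For all $m,s,\gamma$ and $g>0$, there are inputs with $\|G^k\|\le g$ such that*
$$\lim_{k\to\infty}\Delta(W^k)^2\ge\frac{\Gamma}{68}\,\frac{g^2}{\gamma^2}.$$

*Proof.* See Appendix E. ∎

For lazy weights, meaning $A\succeq I/2$, sparsity therefore multiplies the classical error $g/\gamma$ by $\Theta(\sqrt\Gamma)$ in the worst case. Even for $s=1$, the error can be of order $g/\gamma^2$.

Inequality (4) also shows that inputs of size $O(k^{-\epsilon})$ give $\Delta(W^k)=O(k^{-\epsilon})$. This extends the consensus rate of [5] for decreasing steps to the sparsity constraint.

The equal weights of [1] are not positive definite. The next result covers them, together with random selection, noise and local steps.

**Theorem 4.** *Run (1) from $W^0=0$, and suppose $\mathbb E(\|\Psi^k\|+\|\Xi^k\|)^2\le c^2g^2$ for all $k$, with $g>0$. Then, for every $T\ge1$,*
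$$\frac1T\sum_{k=1}^{T}\mathbb E\,\Delta(W^k)\le\frac{(\sqrt{2s}+4)\,g}{\gamma^2}.$$

*Proof.* See Appendix F. ∎

The bounded gradients and Gaussian noise of [1] give $g=O(1/c)$. The proof uses only the size of the input. For such inputs, Theorem 3(b) shows that neither the power of $s$ nor that of $1/\gamma$ can be lowered.

### C. Guarantee for Soft Gossip

**Theorem 5.** *Soft gossip converges almost surely to a common model $w^\infty\in\Omega$, and*
$$\big(\mathbb E\,\Delta(W^k)^2\big)^{1/2}\le\frac{8ms^{3/2}}\gamma\Big(1-\frac\gamma2\Big)^k\|W^0\| .$$
*For every set $S$ of at most $s$ coordinates, the initial average $\varpi^0$ satisfies*
$$\|\mathbb Ew^\infty-\varpi^0\|_\infty\le\frac{\sum_{r\notin S}\|x_r^0\|_1}{m\,(s+1-|S|)} .$$

*Proof.* See Appendix G. ∎

The second bound is the Misra–Gries guarantee [10]–[12], carried over to (3). The new part is the rate: $s$ now enters the time to agreement only through a logarithm.

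## V. Worked Examples

Both examples use the equal weights of [1] with full participation.

**Example 1 (An almost complete graph).** Remove a perfect matching from the complete graph on an even number $m\ge4$ of nodes. Ordinary averaging multiplies the disagreement by $1/(m-1)$ in each round. The graph is arc-transitive and $a=1/(m-1)$. For $s\ge m-1$, Theorem 2(b) gives a trajectory of hard gossip on which the factor exceeds $1-1/m$.

**Example 2 (Collapse of CEPS).** Take $s+1$ groups of $s+2$ nodes. Join two nodes if they are in the same group or have the same position in their groups. Let $n=s+1$ and $0<\zeta\le1/6$. A node $i$ in group $j$ has the loss $f_i(w)=\frac12\|w-b_i\|^2$. Entry $j$ of $b_i$ is within $\zeta$ of $1-3\zeta$, and the other entries are within $\zeta$ of $1$.

For small $\zeta$ the data are nearly identical, and every solution of SDFL has $s$ entries close to $1$. Nevertheless, *for $c\ge1$, noiseless CEPS started at zero never produces an entry larger than $3(s+1)/c$.*

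To see this, put $\eta=1/c$ and $\rho=1-1/(2s+2)$. Define $\alpha_0=0$ and $\alpha_{k+1}=(1-\eta)\rho\alpha_k+\eta$, so that $\alpha_k\le2(s+1)/c$. We claim that at round $k$, each node in group $j$ has entry $j$ equal to zero and all other entries within $\zeta\alpha_k$ of $\alpha_k$.

Assume this at round $k$. In the closed neighbourhood of such a node, a fraction $\rho$ holds any given coordinate $l\ne j$, and a fraction $\rho-\frac12$ holds coordinate $j$. Before projection, entry $l$ is therefore within $\zeta\alpha_{k+1}$ of $\alpha_{k+1}$. Entry $j$ is nonnegative and at most
$$(1-\eta)(1+\zeta)(\rho-\tfrac12)\alpha_k+\eta(1-2\zeta)<(1-\zeta)\alpha_{k+1}.$$
It is discarded, which proves the claim.

Theorem 1 of [1] requires $c\ge6400m^2$ here, and then all entries stay below $10^{-4}$. That theorem is not contradicted, because its bound contains $e_\infty$. A node working alone would converge to $\mathbb P_\Omega(b_i)$, which is nearly optimal.

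## VI. Conclusion

Averaging followed by sparse projection always reaches agreement, and we have determined its worst-case rate and its worst-case error for lazy weights. Three matters remain open. For general weights, the joint dependence on $s$ and $\gamma$ in Theorem 4 may be improvable. Errors of one-bit decoding were not studied. Finally, Theorem 5 concerns averaging only, and we do not claim that soft thresholding prevents the collapse in Example 2.

## Appendix

### A. Basic Inequalities

If $x$ vanishes on at least $pm$ nodes, Cauchy–Schwarz gives $m\bar x^2\le(1-p)\|x\|^2$. Hence
$$\|x_\perp\|^2\ge p\|x\|^2.\tag{5}$$

A *mask* is a matrix $M\in[0,1]^{n\times m}$ with at most $s$ nonzero entries in each column. Let $p_r$ be the fraction of zeros in its row $r$. Then $\sum_r(1-p_r)\le s$, so
$$\sum_{r\in R}p_r\ge1\ \text{ whenever }|R|=s+1,\qquad \#\{r:p_r<\tfrac12\}\le2s.\tag{6}$$

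Define the dual norms
$$\|x\|_+^2=m\bar x^2+\lambda\|x_\perp\|^2,\qquad \|x\|_-^2=m\bar x^2+\lambda^{-1}\|x_\perp\|^2 ,$$
so that $\|x\|_+\le\|x\|\le\|x\|_-$. If $y_r$ and $z_r$ are the rows of $Y$ and $M\odot Y$, then
$$\mathbb E_k\|xA^k\|_-^2\le\|x\|_+^2,\qquad \|z_r\|_+\le(1-\gamma p_r)\|y_r\|_- .\tag{7}$$
For the first inequality, write $xA^k=\bar x\mathbf 1+v$ with $v=x_\perp A^k$. Assumption 1 gives $\mathbb E_k\bar v=0$ and $\mathbb E_k\|v\|_-^2\le\lambda^{-1}\mathbb E_k\|v\|^2\le\lambda\|x_\perp\|^2$. For the second, (5) gives $\|z_r\|_+^2\le(1-\gamma p_r)\|z_r\|^2$, while $\|z_r\|^2\le\langle z_r,y_r\rangle\le\|z_r\|_+\|y_r\|_-$.

Since $\mathbb P_\Omega$ is a nearest-point map and $\Delta(WA^k)\le\|(W-\varpi\mathbf 1)A^k\|$,
$$\|\mathbb P_\Omega(Y)-Y\|\le\operatorname{tail}(Y),\qquad \mathbb E_k\Delta(WA^k)^2\le\lambda^2\Delta(W)^2.\tag{8}$$

Finally, let $C\ge\|W^0\|$ and $1-\gamma/2\le\varrho<1$. Then
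$$\mathbb E\|W^{k+1}-W^kA^k\|^2\le C^2\varrho^{2k}\ \ \forall k\quad\Longrightarrow\quad \delta_k:=\big(\mathbb E\Delta(W^k)^2\big)^{1/2}\le\frac{2C}\gamma\varrho^k.\tag{9}$$
This follows by induction from $\delta_{k+1}\le\lambda\delta_k+C\varrho^k$. In this situation the $L^2$ norms of $W^{k+1}-W^k$ are at most $C\varrho^k+2\delta_k$, which is summable. So $W^k$ converges almost surely and in $L^2$. The limit is feasible because $\Omega$ is closed.

### B. Key Lemmas

A single row need not shrink, since it may be discarded nowhere. However, every node discards one of any $s+1$ rows, so the product of their norms does shrink.

**Lemma 1.** *Let $Z^{k+1}=M^k\odot(Z^kA^k)$, where the mask $M^k$ may depend on the history and on $A^k$. Then $\mathbb E\operatorname{tail}(Z^kA^k)^2\le\rho^{2k}\|Z^0\|^2$.*

*Proof.* For $u\in[0,\infty)^n$, put
$$\Phi(u)=\Big(\sum_{r_0,\dots,r_s\ \text{distinct}}u_{r_0}\cdots u_{r_s}\Big)^{1/(s+1)},$$
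where the sum is over ordered tuples. The $q$th root of the $q$th elementary symmetric polynomial is concave on the nonnegative orthant [15]. Hence $\Phi$ is concave, and it is clearly nondecreasing.

We have $\Phi(u)\le\sum_ru_r$. Also, $\Phi(u)$ is at least the sum of all but the $s$ largest $u_r$. To see this, sum over one index at a time, noting that each sum excludes at most $s$ indices.

Let $u_r^k=\|z_r^k\|_+^2$ and $v_r^k=\|z_r^kA^k\|_-^2$. Jensen's inequality and (7) give $\mathbb E_k\Phi(v^k)\le\Phi(u^k)$. By (6) and the AM–GM inequality,
$$\prod_{r\in R}(1-\gamma p_r)\le\rho^{s+1}\quad\text{whenever }|R|=s+1 .$$
With (7), this gives $\Phi(u^{k+1})\le\rho^2\Phi(v^k)$. Therefore
$$\mathbb E\operatorname{tail}(Z^kA^k)^2\le\mathbb E\Phi(v^k)\le\rho^{2k}\Phi(u^0)\le\rho^{2k}\|Z^0\|^2.\qquad∎$$

**Lemma 2.** *Let $A$ be a fixed symmetric matrix satisfying Assumption 1. If $W=\mathbb P_\Omega(WA+G)$, then $\mathcal E(W)\le15\Gamma\|G\|^2/\gamma$.*

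*Proof.* Let $g_r$ be the rows of $G$. Let $H_r$ be the set of nodes that discard coordinate $r$, so that $p_r=|H_r|/m$, and put $q_r=x_rA+g_r-x_r$. Then $x_r$ vanishes on $H_r$, $q_r$ vanishes off $H_r$, and $x_r(I-A)=g_r-q_r$. In particular, $\mathcal E(x_r)=\langle x_r,g_r\rangle$. We use $\mathcal E(x)\ge\gamma\|x_\perp\|^2$ throughout.

**Part 1: the bound $m$.** By (5),
$$\gamma p_r\|x_r\|\le\|g_r\|,\qquad \gamma p_r\,\mathcal E(x_r)\le\|g_r\|^2.\tag{10}$$
If $p_r=0$, then $\bar g_r=0$, so $\gamma\mathcal E(x_r)\le\|g_r\|^2$. Otherwise $p_r\ge1/m$. Summing gives $\gamma\mathcal E(W)\le m\|G\|^2$.

**Part 2: the small rows.** Order the rows by decreasing norm and put $N=\|x_{s+1}\|$. By (6) and (10),
$$\gamma N\le\sum_{r\le s+1}\|g_r\|\le\sqrt{2s}\,\|G\|.\tag{11}$$
For $r>s$, use (10) when $p_r\ge1/2$. For the at most $2s$ other rows, use $\mathcal E(x_r)\le N\|g_r\|$. This gives
$$\gamma\sum_{r>s}\mathcal E(x_r)\le2\sum_{r>s}\|g_r\|^2+2s\|G\|^2.\tag{12}$$

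**Part 3: the discarded values.** Put $\theta=N\sqrt{2/m}$. For $r>s$, the row $u_r=\mathbb S_\theta(x_r)$ vanishes on $H_r$. It also vanishes on at least $m/2$ nodes, because $\|x_r\|\le N$. As $\mathbb S_\theta$ is nondecreasing and 1-Lipschitz,
$$\tfrac\gamma2\|u_r\|^2\le\mathcal E(u_r)\le\langle u_r,x_r(I-A)\rangle=\langle u_r,g_r\rangle .$$
For $r\le s$, put $v_r=\mathbb S_\theta(q_r)$. A node that discards $j$ of the first $s$ coordinates keeps $j$ of the others, and every kept entry has modulus at least that of every discarded one. Hence
$$\sum_{r\le s}\|v_r\|^2\le\sum_{r>s}\|u_r\|^2\le\frac{4\|G\|^2}{\gamma^2}.\tag{13}$$

**Part 4: the large rows.** Fix $r\le s$ and let $h=|H_r|$. The number $\sigma=\langle g_r,\mathbf 1\rangle=\langle q_r,\mathbf 1\rangle$ satisfies
$$|\sigma|\le\min\big\{\sqrt m\|g_r\|,\ h\theta+\sqrt h\|v_r\|\big\}\le\sqrt h\Big((\sqrt2N\|g_r\|)^{1/2}+\|v_r\|\Big).$$
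The last step bounds the minimum of $\sqrt m\|g_r\|$ and $h\theta$ by their geometric mean. Also $\sqrt h\,|\bar x_r|\le\|(x_r)_\perp\|$, since $x_r$ vanishes on $H_r$. Thus
$$\mathcal E(x_r)=\langle(x_r)_\perp,g_r\rangle+\bar x_r\sigma\le\|(x_r)_\perp\|\Big(\|g_r\|+(\sqrt2N\|g_r\|)^{1/2}+\|v_r\|\Big).$$
It follows that $\gamma\mathcal E(x_r)\le3\big(\|g_r\|^2+\sqrt2N\|g_r\|+\|v_r\|^2\big)$. Sum over $r\le s$ and use (11)–(13):
$$\gamma\mathcal E(W)\le\Big(3+2s+\frac{6s}\gamma+\frac{12}{\gamma^2}\Big)\|G\|^2\le15\Big(\frac s\gamma+\frac1{\gamma^2}\Big)\|G\|^2.\qquad∎$$

### C. Proof of Theorem 1

(a) The projection acts as a mask. Lemma 1 and (8) give the hypothesis of (9) with $C=\|W^0\|$ and $\varrho=\rho$.

(b) Let $\chi$ be the indicator of $V\setminus H$, where $|H|=pm$. Then
$$(\chi A_\gamma)_i=1-\gamma p\ \ (i\notin H),\qquad (\chi A_\gamma)_i=\gamma(1-p)\ \ (i\in H).\tag{14}$$
Take $p=1/(s+1)$. Suppose $W^k$ has the support of $W^0$, with nonzero entries in $[\gamma\rho^k,\rho^k]$. After averaging, these entries lie in $[\gamma\rho^{k+1},\rho^{k+1}]$. The other entries are nonnegative and at most $\gamma(1-p)\rho^k<\gamma\rho^{k+1}$, so they are discarded. The property therefore holds for all $k$, and (5) gives the bound on $\Delta$. ∎

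### D. Proof of Theorem 2

(a) Put $\omega'=\max\{\gamma/m,2a\omega\}$. We have $\|x\|^2-\|xA\|^2\ge\gamma\|x_\perp\|^2$. Gershgorin's theorem gives $I+A\succeq2aI$, so also $I-A^2\succeq2a(I-A)$. Hence
$$\|x\|^2-\|xA\|^2\ge\omega'\|x\|^2\quad\text{whenever $x$ vanishes at some node.}\tag{15}$$

Let $M^k$ be the 0–1 mask of the entries kept in $W^k$, and let $M^0$ be any 0–1 mask covering the support of $W^0$. Put
$$h_k=\|W^k\|^2-\|W^{k+1}\|^2,\qquad Z=M^k\odot(W^{k+1}A).$$
The projection keeps the largest entries, so $\|W^{k+2}\|\ge\|Z\|$. By symmetry, $\langle W^k,Z\rangle=\langle W^kA,W^{k+1}\rangle=\|W^{k+1}\|^2$. Therefore
$$h_k-h_{k+1}\ge\|W^k-Z\|^2 .$$

Fix a row $x$ of $W^k$. Let $D$ and $D'$ be the diagonal matrices formed from the corresponding rows of $M^k$ and $M^{k+1}$. Put $B=DAD'$ and $Q=I-BB^\top\succeq0$. This row contributes $\langle x,xQ\rangle$ to $h_k$ and $\|xQ\|^2$ to $\|W^k-Z\|^2$.

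Every nonzero eigenvalue of $Q$ is at least $\omega'$. Indeed, if $D\ne I$ or $D'\ne I$, then (15) bounds the squared operator norm of $B$ by $1-\omega'$. Otherwise $Q=I-A^2$ has smallest eigenvalue zero, and (15) bounds the next one by the Courant–Fischer theorem.

Thus $\|xQ\|^2\ge\omega'\langle x,xQ\rangle$, and so $h_{k+1}\le(1-\omega')h_k$. Next,
$$h_k\ge\|W^k\|^2-\|W^kA\|^2\ge\gamma\Delta(W^k)^2 .$$
Finally, $\|W^1\|^2\ge\|M^0\odot(W^0A)\|^2\ge2\langle W^0,W^0A\rangle-\|W^0\|^2$, which gives $h_0\le2\mathcal E(W^0)\le4\Delta(W^0)^2$.

(b) Testing with the indicator of $V\setminus\{j\}$ gives $\omega\le(1-a)/(m-1)<1/m<a$.

A connected vertex-transitive graph has no cut vertex. So $A$ restricted to $V\setminus\{j\}$ has a positive Perron vector $\phi_j$, unique up to scale, with eigenvalue $1-\omega$. Extend it by $\phi_j(j)=0$. By uniqueness and arc-transitivity, $\phi_j$ is constant on the neighbours of $j$. Scale this constant to $1$.

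Every node $i\ne j$ has a neighbour with a smaller value of $\phi_j$, since $(\phi_jA)_i<\phi_j(i)$. The minimum over $V\setminus\{j\}$ is therefore attained next to $j$, so $\phi_j\ge1$ on $V\setminus\{j\}$.

Let $W^0$ consist of the rows $\phi_1,\dots,\phi_m$, then $s+1-m$ rows equal to $\mathbf 1$, then zero rows. At node $j$, for every $l\ne j$,
$$(\phi_jA)_j=1-a<1-\omega\le(\phi_lA)_j .$$
So among the first $s+1$ coordinates, node $j$ discards exactly coordinate $j$. One round multiplies the first $m$ rows by $1-\omega$ and fixes the rest. The same comparison applies in every later round. ∎

### E. Proof of Theorem 3

(a) Put $D=W^{k+1}-W^k$, $G=G^k$ and $\widetilde G=G-DA$. The point $W^{k+1}$ is at least as close to $W^kA+G$ as $W^k$ is, so
$$\|D\|^2+2\langle D,W^k(I-A)-G\rangle\le0 .$$
Expanding the quadratic $\mathcal E$ and using $\beta I\preceq A\preceq I$, we get
$$\begin{aligned}\mathcal E(W^{k+1})-\mathcal E(W^k)&\le2\langle D,G\rangle-\langle D,DA\rangle\\&=\langle G,GA^{-1}\rangle-\langle\widetilde G,\widetilde GA^{-1}\rangle\le\frac{\|G\|^2}\beta-\|\widetilde G\|^2 .\end{aligned}$$
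Moreover, $W^{k+1}=\mathbb P_\Omega(W^{k+1}A+\widetilde G)$. Lemma 2 therefore gives $\|\widetilde G\|^2\ge\gamma\mathcal E(W^{k+1})/(15\Gamma)$, which proves (4). Iterating (4) and using $\gamma\Delta^2\le\mathcal E\le\Delta^2$ gives the second bound.

(b) Partition $V$ into sets $H_1,\dots,H_{s+1}$, some possibly empty, and put $p_r=|H_r|/m$. Choose heights $\alpha_r\in[\gamma,1]$. Let $x_r$ equal $0$ on $H_r$ and $\alpha_r$ elsewhere, and let $g_r=\gamma p_rx_r$. All other rows of $W$ and $G$ are zero.

By (14), $x_rA+g_r$ equals $\alpha_r$ off $H_r$ and lies in $[0,\gamma)$ on $H_r$. Hence $W=\mathbb P_\Omega(WA+G)$, with no tie at the threshold, and
$$R:=\frac{\gamma^2\Delta(W)^2}{\|G\|^2}=\frac{\sum_r\alpha_r^2p_r(1-p_r)}{\sum_r\alpha_r^2p_r^2(1-p_r)} .$$
If $m\le s+1$, singletons give $R=m$. Otherwise consider two choices.

1. Use one node with height $1$, and the set of all other nodes with height $\gamma$. Then $R\ge(1/m+\gamma^2)^{-1}\ge\frac12\min\{m,\gamma^{-2}\}$.
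2. Let $b=\lceil s/2\rceil$. Use $b$ sets of size $pm=\max\{1,\lfloor\gamma m/(2b)\rfloor\}$ with height $1$. They cover at most $m/2$ nodes, and $\gamma/(4b)\le p\le\max\{1/m,\gamma/s\}$. Split the remaining nodes into $b$ sets of size at most $2m/b$, with height $\gamma$. The numerator of $R$ is at least $bp/2$, and the denominator is at most $bp^2+2\gamma^2/b\le33bp^2$. So $R\ge\frac1{66}\min\{m,s/\gamma\}$.

Since $\Gamma\le\min\{m,\gamma^{-2}\}+\min\{m,s/\gamma\}$, the better choice has $R\ge\Gamma/68$. Rescale $W$ and $G$ so that $\|G\|=g$.

To reach $W$ from zero, let $\delta=g/\|W\|\in(0,1)$ and $t_k=1-(1-\delta)^k$. The input $G^k=t_kG+\delta(1-t_k)W$ has norm at most $g$. If $W^k=t_kW$, then
$$W^kA+G^k=t_k(WA+G)+(t_{k+1}-t_k)W,$$
whose projection is $t_{k+1}W$. Hence $W^k\to W$. ∎

### F. Proof of Theorem 4

Put $\epsilon_k=(\|\Psi^k\|+\|\Xi^k\|)/c$. By induction on $j$, each $U^j$ in (1) equals $M\odot Y+M'\odot\Xi^k/c$ for some masks $M,M'$. Thus
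$$W^{k+1}=M^k\odot(W^kA^k)+F^k,\qquad\|F^k\|\le\epsilon_k,\tag{16}$$
where $M^k$ is a mask.

Next, $U^{j+1}$ minimizes $c\|U-Y\|^2+\mu\|U-U^j\|^2$ over matrices with columns in $\Omega$. So $\|U^j-Y\|$ is nonincreasing in $j$. By (8), $\|U^1-Y\|\le\operatorname{tail}(W^kA^k)+\epsilon_k+\|\Xi^k\|/c$. Hence
$$\|W^{k+1}-W^kA^k\|\le\operatorname{tail}(W^kA^k)+2\epsilon_k.\tag{17}$$

Let $\tau=g/\gamma$ and $\psi(t)=\sqrt{t^2+\tau^2}-\tau$ for $t\ge0$. This function is increasing, convex and 1-Lipschitz, with $\psi(0)=0$ and $t-\tau\le\psi(t)\le t^2/(2\tau)$. As a function of $t^2$ it is concave, hence subadditive. Put
$$P_k=\sum_r\psi(\|x_r^k\|_+),\qquad b_r=\|x_r^kA^k\|_- .$$
Jensen's inequality and (7) give $\mathbb E_k\sum_r\psi(b_r)\le P_k$.

Let $d_r$ be the norm of row $r$ of $F^k$. By (7) and (16), $\|x_r^{k+1}\|_+\le(1-\gamma p_r)b_r+d_r$. Convexity and the Lipschitz property give
$$\psi(\|x_r^{k+1}\|_+)-(1-\gamma p_r)\psi(b_r)\le\begin{cases}d_r,&p_r<1/2,\\ \gamma p_r\,\psi\big(d_r/(\gamma p_r)\big)\le d_r^2/g,&p_r\ge1/2.\end{cases}$$
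By (6), the right sides sum to at most $\sqrt{2s}\,\epsilon_k+\epsilon_k^2/g$.

Since $\sum_r(1-p_r)\le s$, the sum $\sum_rp_r\psi(b_r)$ is at least the sum of all but the $s$ largest $\psi(b_r)$. By subadditivity, this is at least $\psi(\operatorname{tail}(W^kA^k))\ge\operatorname{tail}(W^kA^k)-\tau$. Therefore
$$\mathbb EP_{k+1}\le\mathbb EP_k-\gamma\,\mathbb E\operatorname{tail}(W^kA^k)+(\sqrt{2s}+2)g .$$
As $P_0=0\le P_T$, the average of $\mathbb E\operatorname{tail}(W^kA^k)$ over $k<T$ is at most $(\sqrt{2s}+2)g/\gamma$. Finally, (8) and (17) give
$$\mathbb E\Delta(W^{k+1})\le\lambda\,\mathbb E\Delta(W^k)+\mathbb E\operatorname{tail}(W^kA^k)+2g .$$
Summing over $k<T$ proves the theorem. ∎

### G. Proof of Theorem 5

At each node, soft gossip applies the same monotone map to all rows. We show that the rows therefore become ordered in modulus, which forces all but $s$ of them to vanish.

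Zero rows stay zero, so we may assume $n\le ms$. Put $\varrho=1-\gamma/2$ and $\kappa(z)=\min\{\|z^+\|,\|z^-\|\}$.

**Part 1: pairs of rows.** Let $z^k=x_r^k\pm x_l^k$ for a fixed pair and a fixed sign. Since $\mathbb S_\theta$ is odd, nondecreasing and 1-Lipschitz, each entry of $z^{k+1}$ lies between $0$ and the corresponding entry of $z^kA^k$. Hence $(z^{k+1})^\pm\le(z^k)^\pm A^k$ entrywise.

The positive and negative parts have disjoint supports. They therefore form a two-row system as in Lemma 1, with sparsity $1$. The lemma gives $\mathbb E\kappa(z^{k+1})^2\le\varrho^{2k}\|z^0\|^2$. As $\varrho\ge1/2$,
$$\mathbb E\kappa(z^k)^2\le4\varrho^{2k}\|z^0\|^2\quad\text{for all }k\ge0.\tag{18}$$

**Part 2: the tail.** Fix $k$ and order the rows of $W^k$ by decreasing $\ell_1$ norm. For $r<l$, put $u=x_r-x_l$, $v=x_r+x_l$ and $d=|x_r|-|x_l|$. Then $|d_i|=\min\{|u_i|,|v_i|\}$, and $d_i$ has the sign of $u_iv_i$.

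Choose signs $\sigma,\sigma'$ with $\|(\sigma u)^-\|=\kappa(u)$ and $\|(\sigma'v)^-\|=\kappa(v)$. Wherever $\sigma\sigma'd_i<0$, one of $\sigma u_i$ and $\sigma'v_i$ is negative. Thus $\kappa(d)^2\le\kappa(u)^2+\kappa(v)^2$. The ordering gives $\|d^-\|_1\le\|d^+\|_1$, so $\|d^-\|\le\|d^-\|_1\le\sqrt m\,\kappa(d)$.

Let $l>s$. Wherever $x_l$ is nonzero, one of the first $s$ rows vanishes. Hence $\|x_l\|^2\le\sum_{r\le s}\|(|x_r|-|x_l|)^-\|^2$, and
$$\operatorname{tail}(W^k)^2\le m\sum_{r<l}\big(\kappa(x_r-x_l)^2+\kappa(x_r+x_l)^2\big).$$
The right side does not depend on the ordering. By (18) and the parallelogram law,
$$\mathbb E\operatorname{tail}(W^k)^2\le8mn\,\varrho^{2k}\|W^0\|^2\le8m^2s\,\varrho^{2k}\|W^0\|^2 .$$

**Part 3: convergence.** Rule (3) moves $y_i$ by squared distance
$$s(\theta_i^k)^2+\operatorname{dist}(y_i,\Omega)^2\le(s+1)\operatorname{dist}(y_i,\Omega)^2 .$$
Also $\mathbb E_k\operatorname{tail}(W^kA^k)^2\le\operatorname{tail}(W^k)^2$ by (7). Together with (8), this gives the hypothesis of (9) with $C=4ms^{3/2}\|W^0\|$.

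**Part 4: the limit.** In expectation, averaging preserves the mean of each row and does not increase its $\ell_1$ norm. Thresholding changes each row mean by at most $\frac1m\sum_i\theta_i^k$. At node $i$, it also lowers the modulus of at least $s+1-|S|$ entries outside $S$ by $\theta_i^k$. Hence
$$(s+1-|S|)\sum_k\sum_i\mathbb E\theta_i^k\le\sum_{r\notin S}\|x_r^0\|_1 .$$
Summing the changes of each row mean and using convergence in $L^2$ proves the second bound. ∎
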